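# How much data and time Dropout needs to reveal neural network complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loukas, Poiitis, and Jegelka proposed that the bias updates of a ReLU network trained with Dropout bound its global Lipschitz constant up to a logarithmic factor, after a near-linear number of iterations. This work determines which factors are attainable. We first consider unlimited training on $N$ points whose activations are independent fair coins, for a network of width $n$ with $L$ hidden layers. Writing $s=\log n/\log N$, the optimal factor is $\Theta(1)$ for $L=1$, $\Theta(s)$ for $L=2$, and *exponential* in $s$ for every fixed $L\ge3$. We then identify the network that is least visible to Dropout and show that a factor $K$ requires $\exp\big((L-1)\,n\,I(K^{-1/(L-1)})\big)$ iterations, up to polynomial factors, where $I$ is the large-deviation rate of a fair coin. This holds for every masking scheme that does not depend on the weights, and 1/2-Dropout attains it up to $\sqrt2$ in $K$. Thus, with generic activations and polynomial overparameterization the logarithm can be removed, but even a poly-logarithmic factor takes $\exp(n^{1-o(1)})$ iterations to certify.

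## 1 Introduction

Stochastic gradient descent (SGD) evaluates a neural network (NN) only on its training set, whereas generalization depends on what the NN does elsewhere. How much must one observe before a quiet training run proves that the learned function is nowhere steep?

Loukas, Poiitis, and Jegelka [1] gave an appealing answer as part of their case for the *Benevolent Training Hypothesis*. Each update of the first-layer bias measures the gradient of one subnetwork, and Dropout exposes many subnetworks per training point. Their Lemma 3 states that the largest normalized update bounds the global Lipschitz constant, up to a factor logarithmic in the number of neurons, after a number of iterations nearly linear in it. Combined with a robustness argument [2], this gives their main generalization bound.

### 1.1 Quantifying what training certifies

We study certificates of the form
$$\lambda\le K\,\beta\,\varphi,$$
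where $\lambda$ is the Lipschitz constant, $\beta$ is the spectral norm of the first layer, and $\varphi$ is the largest normalized bias update observed. Two resources determine how small $K$ can be. The training points decide which subnetworks Dropout *can* visit, and the number of iterations decides how many it *does* visit.

### 1.2 Main findings: the cost of a certificate in data and in time

**The cost in data.** Section 4 bounds $K$ whenever the neurons along each path fire nearly independently (Theorem 1). For generic activations, it then constructs NNs showing that the resulting order of growth is right (Theorem 2). With $s=\log n/\log N$:

| Hidden layers | Optimal $K$ with unlimited time |
|---|---|
| $L=1$ | $\Theta(1)$ |
| $L=2$ | $\Theta(s)$ |
| $L\ge3$ | $e^{\Theta(s)}$ |

If the width is polynomial in $N$, this improves the logarithm of [1] to a constant. If $N$ is poly-logarithmic in the width and $L\ge3$, no poly-logarithmic factor is valid (Corollary 1).

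**The cost in time.** Section 5 identifies the NN whose Dropout updates are smallest relative to its Lipschitz constant (Theorem 3). It then finds the exact exponential rate of the waiting time for a given factor (Theorem 4). With generic activations and polynomial overparameterization, the optimal factor after $T$ iterations is $\Theta\big((n/\log T)^{(L-1)/2}\big)$ (Corollary 3).

Appendix A contains the proofs.

## 2 Related works

**The Lipschitz constant of NNs.** Many methods estimate the Lipschitz constant from the weights [3, 4], and Grothendieck's inequality has been used to analyze semidefinite estimates [5]. We consider certificates read from the updates, for which [1] is the closest work we know. Our examples contradict its Lemma 3, and two steps of that proof explain why. Claim 1 of [1] exchanges a sum with a Kronecker product, which is not valid beyond one hidden layer. Later, a success probability is raised to the number of trials in place of the corresponding failure probability.

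**Random activations and restricted matrices.** Treating activations as independent coins is a common idealization [6]. Random restrictions of a fixed tensor are studied in [7], whereas our weights may depend on the restrictions. Our upper bound is an instance of norm-controlled inversion in a Banach algebra [8]. Matrices that are large overall but small on every rectangle of a cover go back to Razborov [9]. We build ours by truncating a planted density to low degree, an idea borrowed from pseudo-calibration [10].

**Maximization by sampling.** The gain of order $\sqrt{\log T}$ per layer is familiar from lower tail bounds for Rademacher sums [11, 12], their multilinear versions [13], and oracle lower bounds in convex geometry [14]. Our averaging step is that of Marshall and Proschan [15]. What Section 5 adds is the exact extremal ReLU network, the exact rate, and the optimality of Dropout among masking schemes.

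## 3 Preliminaries and background

We consider NNs with $L$ hidden layers of width $n\ge3$ and any input dimension,
$$F(x)=W_{L+1}\,\rho\big(W_L\cdots\rho(W_1x+b_1)\cdots+b_L\big)+b_{L+1},$$
where $\rho$ is the ReLU. Unmarked norms are Euclidean or spectral. We write $\lambda$ for the Lipschitz constant of $F$ and $\beta=\|W_1\|$. Unless stated otherwise, $c,C>0$ and asymptotic notation may depend on $L$.

### 3.1 Patterns and bias updates

A *pattern* is a tuple $z=(z_1,\dots,z_L)$ of vectors in $\{0,1\}^n$. With $Z_l=\operatorname{diag}(z_l)$, set
$$G(z)=W_{L+1}Z_LW_L\cdots Z_2W_2Z_1,\qquad \Phi=\max_z\|G(z)\|.$$
On a linear region with activation pattern $z$, the gradient of $F$ is $G(z)W_1$. Hence $\lambda\le\beta\Phi$.

Let $a^j$ be the activation pattern of the training point $x_j$. We call $A=(a^1,\dots,a^N)$ the *activation table*. As in [1], Dropout acts after the forward pass. An iteration draws $j$ uniformly, keeps each neuron with probability $1/2$, and backpropagates through the resulting pattern $z\le a^j$.

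The *normalized update* is the length of the step in $b_1$, divided by the learning rate and by the absolute loss derivative, which we assume nonzero. It equals $\|G(z)\|$. A run is *steady* at level $\varphi$ while these updates stay at most $\varphi$. A final sigmoid with outputs in $[\mu,1-\mu]$ only multiplies them by a number in $[\mu(1-\mu),1/4]$.

### 3.2 The optimal factor of a table

The largest update that Dropout can produce is
$$\varphi_\infty=\max_j\max_{z\le a^j}\|G(z)\|.$$
We denote by $K(A)$ the least $K$ such that $\lambda\le K\beta\varphi_\infty$ for every NN and training set with table $A$.

A *path* consists of one neuron from each hidden layer. The *frequency* of a neuron or path is the fraction of training points at which all its neurons are active. The generalization theorem of [1] assumes a lower bound on neuron frequencies, and that every path active somewhere on the domain has positive frequency.

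## 4 Relating the certificate to the number of training points

### 4.1 Bounding the factor for decorrelated activations

**Definition 1 (Decorrelated table).** A table is $\eta$-decorrelated if all neuron frequencies are positive and the frequency of each path lies between $1-\eta$ and $1+\eta$ times the product of the frequencies of its neurons.

**Theorem 1 (Upper bound).** *Let $A$ be $\eta$-decorrelated with $0<\eta\le1/2$. Let $p$ be its least neuron frequency and $R=\lceil L\ln n/\ln(1/\eta)\rceil$. Then*
$$K(A)\le(2/p)^{L(R+2)}.$$
*If $L=2$, then also*
$$K(A)\le\frac{16}{p^2}\sum_{r=0}^{R-1}\Big(\frac{1-p}{p}\Big)^r.$$

The width enters only through $\ln n/\ln(1/\eta)$, and nothing is assumed about the weights.

### 4.2 The optimal factor for generic activations

Call a table *generic* if its $NLn$ entries are independent fair coins.

**Theorem 2 (Cost in data).** *Fix $L$, let $\ln^3n\le N\le\sqrt n$, and put $s=\ln n/\ln N$. With probability tending to one as $n\to\infty$, a generic table satisfies*
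$$\begin{aligned}
c&\le K(A)\le C&&\text{if }L=1,\\
c\,s&\le K(A)\le C\,s&&\text{if }L=2,\\
c\,3^{\lfloor(L-1)/2\rfloor s/16}&\le K(A)\le5^{L(4Ls+3)}&&\text{if }L\ge3.
\end{aligned}$$
*For $N>\sqrt n$, it satisfies $K(A)\le C$ with probability tending to one.*

**Intuition.** Label each neuron by the set of training points at which it fires. A layer is then a sample of $n$ points from $\{0,1\}^N$, and polynomials of degree up to a small multiple of $s$ cannot distinguish this sample from the whole cube. On the whole cube, one could connect only neurons that never fire together, and no training point would see any gradient. The sample contains no such pairs. Signed weights can nevertheless imitate the low-degree part of this wiring, so that Dropout sees only the truncation error.

**Why the third layer matters.** Two disjoint events of probability $1/2$ are perfectly anticorrelated. The Fourier coefficients of the corresponding wiring do not decay, and tapering them leaves an error of order $1/s$. A middle layer can instead divide its activations in two, hiding one part from the preceding layer and the other from the next. Disjoint events of probabilities $1/2$ and $1/4$ have correlation $-1/\sqrt3$, so the error becomes exponentially small.

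The examples persist under training.

**Corollary 1 (Steady forever, yet steep).** *Fix $L\ge3$ and $\gamma>0$, and let $N=\lceil\ln^3n\rceil$ with $n$ large. There are training inputs, an initialization, and positive learning rates such that every run of SGD with Dropout, for any binary labels and the squared or logistic loss, has the following properties.*

1. *The table never changes. Every neuron has frequency $1/2+o(1)$ and every path has frequency $2^{-L}+o(1)$.*
2. *The local Lipschitz constant at each training point varies by a factor of at most $1+\gamma$.*
3. *At all times $\beta\le2$ and $\lambda\ge1/2$, while every normalized update is at most $n^{-c/\ln\ln n}$.*

**The role of the assumptions.** Decorrelation is a strong condition, and we do not claim that trained NNs usually satisfy it. This makes the lower bound more informative, since it does not rely on rare paths or atypical activation statistics. The examples do use a chosen initialization and small summable learning rates, both of which [1] allows.

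## 5 Relating the certificate to the number of iterations

We now isolate the effect of time. Our examples have all neurons active at all training points, so Dropout samples patterns uniformly and $\varphi_\infty=\Phi$. Throughout this section, $m=L-1\ge1$ and $n$ is odd.

### 5.1 The least visible network

Let $B$ be the mean of $n$ fair bits, and let each of $M_1,\dots,M_m$ be the mean of $n+1$ fair signs, all independent. Set $Y=\sqrt B\,|M_1\cdots M_m|$.

**Theorem 3 (Extremal network).** *Let $z$ be a uniform pattern. For every NN and every convex nondecreasing $\psi:[0,\infty)\to\mathbb R$,*
$$\mathbb E\,\psi\big(\|G(z)\|^2\big)\ge\mathbb E\,\psi\big(\Phi^2Y^2\big).$$
*Equality holds for all $\psi$ for a NN with $\lambda=\beta=\Phi=1$ whose neurons are all active on a hyperplane of inputs.*

Since $y\mapsto\max(y,y')$ is convex, the theorem can be applied to one iteration at a time. For every $T$, the same NN therefore minimizes $\mathbb E\max_{t\le T}\|G(z^t)\|^2/\Phi^2$ over independent uniform patterns $z^t$.

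### 5.2 No masking scheme improves on the rate of Dropout

For $\theta\in[0,1]$, define
$$I(\theta)=\tfrac{1+\theta}2\ln(1+\theta)+\tfrac{1-\theta}2\ln(1-\theta).$$
This function is convex and increasing, with $\theta^2/2\le I(\theta)\le\theta^2$.

**Theorem 4 (Cost in time).** *There is an absolute constant $C_0$ such that the following hold for every $\theta\in(0,1]$.*

*(a) For every NN, a uniform pattern satisfies*
$$\Pr\big(\|G(z)\|\ge\theta^m\Phi/\sqrt2\big)\ge n^{-C_0m}e^{-mnI(\theta)}.$$

*(b) For every distribution on sequences of patterns $z^1,\dots,z^T$, there is a NN with $\lambda=\beta=1$, whose neurons are all active on a hyperplane of inputs, such that*
$$\Pr\Big(\max_{t\le T}\|G(z^t)\|\ge\theta^m\Big)\le T\,(2n+4)^{2m}e^{-mnI(\theta)}.$$

Part (b) covers other drop rates, correlated masks, and deterministic schedules. Taking $\theta=K^{-1/m}$ shows that any poly-logarithmic $K$ requires $\exp(n^{1-o(1)})$ iterations, already for two hidden layers.

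### 5.3 Corollaries: moving weights and the joint trade-off

Part (a) gives a replacement for Lemma 3 of [1] that does not require convergence.

**Corollary 2 (Steady learners).** *Fix $K,\varphi>0$, $\theta\in(0,1]$, $\delta\in(0,1)$, and a starting time. In a run of SGD with Dropout, call iteration $t$ bad if*
$$K(A_t)\le K\quad\text{and}\quad\lambda_t>\sqrt2\,K\theta^{-m}\beta_t\,\varphi.$$
*With probability at least $1-\delta$, at most $\lceil Nn^{C_0m}e^{mnI(\theta)}\ln(1/\delta)\rceil$ bad iterations occur before a normalized update first exceeds $\varphi$.*

**Corollary 3 (Polynomial overparameterization).** *Fix $L\ge2$ and $\alpha\in(0,1/2]$. Let $N=\lfloor n^\alpha\rfloor$ and $n^{C}\le T\le e^n$, with $C$ sufficiently large. Let $K_T(A)$ be the least $K$ such that, for every fixed NN with table $A$, $T$ Dropout draws satisfy $\lambda\le K\beta\max_t\|G(z^t)\|$ with probability at least $1/2$. With probability tending to one, a generic table has*
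$$K_T(A)=\Theta_{L,\alpha}\Big((n/\ln T)^{(L-1)/2}\Big).$$

## 6 Conclusion

Dropout updates do certify the global Lipschitz constant when activations are generic, and at fixed depth any polynomial number of training points makes the loss constant. The larger obstacle is time. In polynomially many iterations, each hidden layer after the first costs a factor $\sqrt{n/\log n}$, and no masking scheme independent of the weights avoids this.

Our lower bounds concern the Lipschitz estimate behind the generalization theorem of [1], and do not themselves exhibit a generalization gap. We also leave open the coefficient of $s$ in the exponent for $L\ge3$, which lies between order $L$ and order $L^2$, and whether standard initializations ever lead to NNs like ours.

## A Deferred technical arguments

### A.1 Proof of Theorem 1

**Part 1: a norm on functions of paths.** For $h:[n]^L\to\mathbb R$, let $\|h\|_*$ be the infimum of $\sum_r|\alpha_r|$ over decompositions
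$$h=\sum_r\alpha_r\,u_{r,1}\otimes\cdots\otimes u_{r,L},\qquad u_{r,l}\in[-1,1]^n.$$
This norm is submultiplicative under pointwise products, and $\|h\|_*\le n^L\max|h|$.

Since $G$ is multilinear, there is a linear map $\mathcal G$ with $G(z)=\mathcal G(h_z)$, where $h_z=z_1\otimes\cdots\otimes z_L$. For $u\in[-1,1]^n$, the entrywise product of $a_l^j$ and $u$ is a difference of two vectors in the convex hull of $\{z_l:z_l\le a^j_l\}$. Expanding layer by layer gives
$$\|\mathcal G(h_{a^j}h)\|\le2^L\varphi_\infty\|h\|_*\quad\text{for all }j,h.$$

Let $P=\frac1N\sum_jh_{a^j}$ be the path frequency. For any pattern $z$, we have $h_z=\frac1N\sum_jh_{a^j}\cdot(h_z/P)$ and $\|h_z\|_*\le1$. Hence $\Phi\le2^L\varphi_\infty\|1/P\|_*$, and so $K(A)\le2^L\|1/P\|_*$.

**Part 2: inverting $P$.** Let $Q$ be the product of the neuron frequencies along a path, and write $P=Q(1+E)$. Then $\|1/Q\|_*\le p^{-L}$ and $\max|E|\le\eta$. In the identity
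$$\frac1{1+E}=\sum_{r<R}(-E)^r+\frac{(-E)^R}{1+E},$$
the last term has norm at most $2n^L\eta^R\le2$. Therefore
$$K(A)\le(2/p)^L\Big(2+\sum_{r<R}\|E^r\|_*\Big).\tag{1}$$
Since $\|P\|_*\le1$, we have $\|E\|_*\le p^{-L}+1\le(2/p)^L$. The bracket in (1) is then at most $(2/p)^{L(R+1)}$, which proves the first bound.

**Part 3: two hidden layers.** Grothendieck's inequality [16] states that, for vectors $u_i,v_k$ in a real Hilbert space,
$$\big\|(\langle u_i,v_k\rangle)_{ik}\big\|_*\le2\max_i\|u_i\|\max_k\|v_k\|.$$
To a neuron with activation vector $\omega\in\{0,1\}^N$ and frequency $q$, assign the vector $(\omega/q-\mathbf1)/\sqrt N$. Its squared norm is $(1-q)/q\le(1-p)/p$. The entries of $E$ are inner products of these vectors, so the entries of $E^r$ are inner products of their $r$-th tensor powers. Thus $\|E^r\|_*\le2((1-p)/p)^r$. Substituting in (1) proves the second bound. ∎

### A.2 Two lemmas

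In this subsection and the next, $N$ and $s$ are as in Theorem 2. Put $k=\lfloor n/2\rfloor$, $v=\mathbf1/\sqrt k\in\mathbb R^k$, and $D=\lfloor s/8\rfloor$.

**Lemma 1 (A hidden connection).** *Suppose $D\ge1$ and $q\in\{1/2,1/4\}$. Give $k$ columns independent uniform labels $\omega_i\in\{0,1\}^N$. Give $k$ rows independent labels $\omega'_i\in\{0,1\}^N$ with independent Bernoulli$(q)$ entries. Let $S_j$ and $S'_j$ be the diagonal matrices formed by the $j$-th entries of the column and row labels. With probability $1-o(1)$, there is a $k\times k$ matrix $W$ such that*
$$\|W\|\le1+o(1),\qquad\|Wv-v\|+\|W^\top v-v\|=o(1),$$
*and, for every $j$,*
$$\|S'_jWS_j\|\le(1+o(1))\cdot\begin{cases}1/(2D)&q=1/2,\\3^{-D/2}&q=1/4.\end{cases}$$

*Proof.* **Part 1: sampling preserves low degrees.** For $U\subseteq[N]$, the functions
$$\chi_U(\omega)=\prod_{j\in U}(2\omega(j)-1),\qquad\chi'_U(\omega')=\prod_{j\in U}\frac{\omega'(j)-q}{\sqrt{q(1-q)}}$$
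form orthonormal bases of the $L^2$ spaces of the two label distributions. They are bounded by $3^{|U|/2}$.

On functions of degree at most $D$, define the sampling map $Jg=(g(\omega_i)/\sqrt k)_{i\le k}$, and define $J'$ likewise. These spaces have dimension at most $(N+1)^D$. Each entry of $J^\top J-\mathrm{Id}$ is centered and has variance at most $9^D/k$. For large $n$,
$$\mathbb E\|J^\top J-\mathrm{Id}\|_F^2\le\frac{(3(N+1))^{2D}}k\le\frac{N^{4D}}k\le\frac{\sqrt n}k.$$
By Markov's inequality, $\|J^\top J-\mathrm{Id}\|=o(1)$ with probability $1-o(1)$. The same holds for $J'$.

**Part 2: transferring an operator to the sample.** Take numbers $\kappa_r\in[0,1]$ with $\kappa_0=1$ and $\kappa_r=0$ for $r\ge D$. Define
$$H\chi_U=(-1)^{|U|}\kappa_{|U|}\chi'_U,\qquad W=J'HJ^\top.$$
Since $\|H\|=1$ and $v=J\chi_\emptyset=J'\chi'_\emptyset$, the first two claims follow from Part 1.

Let $\Pi_j$ and $\Pi'_j$ denote multiplication by $\omega(j)$ and $\omega'(j)$. For $g$ of degree below $D$, we have $S_jJg=J\Pi_jg$, and similarly for the rows. The ranges of $H$ and $H^\top$ have degree below $D$, so
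$$S'_jWS_j=J'(\Pi'_jH\Pi_j)J^\top.$$
It remains to bound $\|\Pi'_jH\Pi_j\|$.

**Part 3: the case $q=1/2$.** Take $\kappa_r=\max(1-r/D,0)$. The two $L^2$ spaces now coincide. Multiplication by $\chi_{\{j\}}$ is the operator $X_j=2\Pi_j-\mathrm{Id}$, and
$$(X_jH+HX_j)\chi_U=(-1)^{|U|}\big(\kappa_{|U|}-\kappa_{|U\triangle\{j\}|}\big)\chi_{U\triangle\{j\}}.$$
Thus $\|X_jH+HX_j\|\le1/D$. Since $2\Pi_jH\Pi_j=\Pi_j(X_jH+HX_j)\Pi_j$, the bound follows.

**Part 4: the case $q=1/4$.** Take $\kappa_r=3^{-r/2}$ for $r<D$. Let $H_\infty$ be the operator defined with $\kappa_r=3^{-r/2}$ for all $r$. Its kernel is
$$\prod_{j=1}^N\Big(1-3^{-1/2}\chi'_{\{j\}}(\omega')\chi_{\{j\}}(\omega)\Big).$$
If $\omega(j)=\omega'(j)=1$, then $\chi_{\{j\}}=1$ and $\chi'_{\{j\}}=\sqrt3$, so the kernel vanishes. Hence $\Pi'_jH_\infty\Pi_j=0$, and
$$\|\Pi'_jH\Pi_j\|\le\|H-H_\infty\|\le3^{-D/2}.\qquad∎$$

The next lemma turns weight matrices into a NN with a prescribed table. Call the first $k$ neurons of each layer *core* and the others *auxiliary*. Inputs lie in $\mathbb R^{N+1}$, with basis $e_0,\dots,e_N$.

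**Lemma 2 (Realizing a table).** *Suppose that, in each layer, the $(n-k)\times N$ matrix of auxiliary activations in $A$ has rank $N$. Consider a NN without biases that uses only core neurons and reads only input coordinate $0$. Arbitrarily close to its weights there is a NN that has table $A$ on $x_j=e_j$, $j=1,\dots,N$, with all pre-activations at these points nonzero.*

*Proof.* For small $\varepsilon>0$, prescribe the pre-activations at $x_j$ as follows. Their signs are given by $a^j$. Their magnitudes are $\varepsilon^l$ for auxiliary neurons of layer $l$, and $\varepsilon^{L+1}$ for core neurons.

In layer 1, place the prescribed values in column $j$ of $W_1$. In layer $l\ge2$, the prescribed values minus the contribution of the existing weights form an $n\times N$ matrix of size $O(\varepsilon^l)$. The auxiliary outputs of layer $l-1$ form $\varepsilon^{l-1}$ times a fixed matrix with a left inverse. Weights of size $O(\varepsilon)$ leaving these neurons therefore supply the difference exactly. Now let $\varepsilon\to0$. ∎

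A generic table satisfies the rank condition with probability at least $1-L2^{N-(n-k)}$, because an $r$-dimensional subspace contains at most $2^r$ binary vectors.

### A.3 Proofs of Theorem 2 and Corollary 1

**Upper bounds.** Put $\nu=\sqrt{(L+1)\ln n/N}$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every neuron frequency is within $\nu$ of $1/2$ and every path frequency is within $\nu$ of $2^{-L}$.

Since $N\ge\ln^3n$, we have $\nu=O(N^{-1/3})=O(1/\ln n)$. For large $n$, the table is therefore $N^{-1/4}$-decorrelated, with $2/p\le5$ and $R\le4Ls+1$. Theorem 1 gives the bound for $L\ge3$, and the claim for $N>\sqrt n$.

For $L=2$, we have $((1-p)/p)^R\le e^{O(\nu R)}=O(1)$, so $K(A)=O(s)$. For $L=1$, the table is $\eta$-decorrelated for every $\eta>0$, so we may take $R=1$.

**Lower bounds.** Consider core networks with $W_1=ve_0^\top$ and $W_{L+1}=v^\top$. Each remaining matrix will be $vv^\top$, a matrix from Lemma 1, or the transpose of one. Then $\beta=1$ and $F(0)=0$. As $\rho$ is 1-Lipschitz and $\rho(v)=v$, we also have $F(e_0)=1+o(1)$.

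The quantities $\beta$, $F(e_0)-F(0)$, and $G(z)$ are continuous in the weights. By Lemma 2, a core network satisfying $\|G(z)\|\le\zeta$ for all $j$ and all $z\le a^j$ therefore proves $K(A)\ge(1-o(1))/\zeta$.

*If $L=1$ or $D=0$,* use $vv^\top$ throughout. Then $\zeta=1$, which suffices because $s<8$ when $D=0$.

*If $L=2$ and $D\ge1$,* label the core neurons by their activations in $A$, and take $W_2$ from Lemma 1 with $q=1/2$. For $z\le a^j$, we have $Z_2W_2Z_1=Z_2(S'_jW_2S_j)Z_1$. So we may take $\zeta=(1+o(1))/(2D)$.

*If $L\ge3$ and $D\ge1$,* consider each even $l<L$. Color every entry 1 of the table in layer $l$ red or blue with an independent fair coin. Each color on its own gives the neurons independent Bernoulli$(1/4)$ labels. Apply Lemma 1 twice with $q=1/4$:

- Let $W_l$ be the matrix whose rows have the red labels and whose columns have the labels of layer $l-1$.
- Let $W_{l+1}^\top$ be the matrix whose rows have the blue labels and whose columns have the labels of layer $l+1$.

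If $L$ is even, set $W_L=vv^\top$. All applications succeed together with probability $1-o(1)$, so a $1-o(1)$ fraction of tables admit a successful coloring.

For $z\le a^j$, split $Z_l=Z_l^{\rm red}+Z_l^{\rm blue}$ according to the colors at point $j$. Then
$$\begin{aligned}\|Z_{l+1}W_{l+1}Z_lW_lZ_{l-1}\|&\le\|W_{l+1}\|\,\|Z_l^{\rm red}W_lZ_{l-1}\|+\|Z_{l+1}W_{l+1}Z_l^{\rm blue}\|\,\|W_l\|\\&\le(2+o(1))\,3^{-D/2}.\end{aligned}$$
Since the matrices $Z_l$ are idempotent, $G(z)$ is a product of $\lfloor(L-1)/2\rfloor$ such blocks and a factor of norm at most one. Using $D\ge s/8-1$ completes the proof of Theorem 2. ∎

**Proof of Corollary 1.** Take the NN just constructed, with $\varepsilon$ small. Here $s=\Theta(\ln n/\ln\ln n)$, so the inequalities in property 3 hold strictly for small enough $c$. The frequency estimates above give the values in property 1.

The rank condition ensures that each $x_j$ has an active neuron in every layer. Its input gradient $G(a^j)W_1$ is therefore a nonzero polynomial in the weights, and an arbitrarily small perturbation makes all $N$ gradients nonzero.

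By continuity, properties 1–3 hold throughout a small closed ball around these parameters. The masked loss gradients are bounded on this ball, so positive learning rates with a sufficiently small sum keep every run inside it. ∎

### A.4 Proof of Theorem 3

**Part 1: one layer.** Let $M$ be the mean of $n+1$ fair signs. Let $w\in\mathbb R^n$ and $w_*=\max_{y\in\{0,1\}^n}|w\cdot y|$. We claim that, for uniform $y\in\{0,1\}^n$ and convex nondecreasing $g$,
$$\mathbb E\,g(|w\cdot y|)\ge\mathbb E\,g(w_*|M|).\tag{2}$$

Put $w_0=-\sum_{i\ge1}w_i$, and write $y_i=(1-\sigma_0\sigma_i)/2$ with independent signs $\sigma_0,\dots,\sigma_n$. Then
$$|w\cdot y|=\frac12\Big|\sum_{i=0}^nw_i\sigma_i\Big|,\qquad w_*=\frac12\sum_{i=0}^n|w_i|.$$
The function $u\mapsto\mathbb E\,g(\frac12|\sum_iu_i\sigma_i|)$ is convex and invariant under sign changes and permutations of the coordinates. Averaging $(|w_0|,\dots,|w_n|)$ over cyclic shifts proves (2).

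**Part 2: all layers.** Let $z^*$ attain $\Phi$, which we may assume positive. We may take $z_1^*=\mathbf1$, because the first mask only deletes coordinates of $G$. Define the multilinear form
$$f(z_2,\dots,z_L)=\langle G(\mathbf1,z_2,\dots,z_L),G(z^*)\rangle/\Phi.$$
It equals $\Phi$ at $z^*$, and $|f|\le\|G(\mathbf1,z_2,\dots,z_L)\|$.

Condition on $z_2,\dots,z_L$, and average the squared coordinates of $G(\mathbf1,z_2,\dots,z_L)$ over cyclic shifts. Convexity gives
$$\mathbb E\,\psi(\|G(z)\|^2)\ge\mathbb E\,\psi\big(B\,f(z_2,\dots,z_L)^2\big).$$
Now apply (2) to $z_2,\dots,z_L$ in turn, conditioning on all other variables and using $g(t)=\psi(\text{const}\cdot t^2)$. Each step replaces $z_l$ by $z_l^*$ and introduces an independent factor $|M|$, without increasing the expectation. This proves the inequality.

**Part 3: equality.** Let $u\in\{\pm1\}^n$ have $(n+1)/2$ positive entries. For $b>0$, define
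$$\tau_u(t)=\frac2{n+1}\sum_{i=1}^n\big(\rho(u_it+b)-b\big).$$
This map fixes $0$, where all its neurons are active, and has slope one for $t>b$. Under a mask $y$, its backpropagated slope is $2\,u\cdot y/(n+1)\in[-1,1]$. By Part 1, for uniform $y$ the absolute value of this slope has the law of $|M|$.

Let the first layer compute $n^{-1/2}\sum_{i=1}^n(\rho(x(0)/\sqrt n+b)-b)$, and follow it by $m$ maps $\tau_{u^2},\dots,\tau_{u^L}$. We call this NN a *chain*. It satisfies
$$\|G(z)\|=\frac{\|z_1\|}{\sqrt n}\prod_{l=2}^L\frac{2|u^l\cdot z_l|}{n+1}.\tag{3}$$
Thus $\beta=\Phi=1$ and $\|G(z)\|$ has the law of $Y$. The slope of the chain is one for large $x(0)$, so $\lambda=1$. All its neurons are active when $x(0)=0$. ∎

### A.5 Proof of Theorem 4

We use the standard estimates [17], valid at every possible value $y$ of $M$:
$$\frac{e^{-(n+1)I(|y|)}}{n+2}\le\Pr(M=y)\le e^{-(n+1)I(|y|)}.\tag{4}$$
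By convexity, the increase of $I$ over an interval of length at most $3/(n+1)$ is at most $I(1)-I(1-\frac3{n+1})=O(\ln n/n)$.

**Part (a).** For $w\ne0$ and a uniform mask $y$, put $X=|w\cdot y|/w_*\in[0,1]$. We claim that
$$\Pr(X\ge\theta)\ge n^{-O(1)}e^{-nI(\theta)},\tag{5}$$
with an absolute implied constant.

If $\theta\le1-\frac1{n+1}$, choose a value $y'$ of $M$ in $[\theta+\frac1{n+1},\theta+\frac3{n+1}]$. By (2),
$$\Pr(X\ge\theta)\ge\mathbb E(X-\theta)_+\ge\mathbb E(|M|-\theta)_+\ge\frac{\Pr(M=y')}{n+1},$$
and (4) gives (5). Otherwise, (5) follows from $\Pr(X=1)\ge2^{-n}=e^{-nI(1)}$.

Start from $f(z_2^*,\dots,z_L^*)=\Phi$ and replace the masks by random ones, one layer at a time. Conditional on the preceding choices, each replacement retains a fraction $\theta$ of $|f|$ with at least the probability in (5). Finally, one of $z_1$ and $\mathbf1-z_1$ retains half of the squared norm of $G$, so the first mask does so with probability at least $1/2$. Multiplying these probabilities proves (a).

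**Part (b).** Choose the vectors $u^l$ of the chain independently and uniformly. Equivalently, each consists of the last $n$ of $n+1$ fair signs $u_0,\dots,u_n$, conditioned on $u_0=-1$ and $\sum_iu_i=0$. By (4), this event has probability at least $1/(2n+4)$.

Fix a mask $y$ and put $y_0=0$. On the conditioning event,
$$\frac{2\,u\cdot y}{n+1}=\frac1{n+1}\sum_{i=0}^nu_i(2y_i-1).$$
Without conditioning, the right side has the law of $M$. Each factor of the product in (3) therefore takes at most $n+2$ values, and takes the value $t$ with probability at most $2(2n+4)e^{-nI(t)}$.

If $t_1\cdots t_m\ge\theta^m$, then the arithmetic mean of the $t_l$ is at least $\theta$, and so $\sum_lI(t_l)\ge mI(\theta)$. Hence, for every fixed pattern,
$$\Pr_u\big(\|G(z)\|\ge\theta^m\big)\le(2n+4)^{2m}e^{-mnI(\theta)}.$$
Take a union bound over the $T$ patterns and average over their distribution. Some choice of the $u^l$ then satisfies (b). ∎

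### A.6 Proofs of Corollaries 2 and 3

Choose a training point attaining $\varphi_\infty$, and apply Theorem 4(a) after zeroing the outgoing weights of its inactive neurons. This shows that one Dropout draw satisfies
$$\Pr\big(\|G(z)\|\ge\theta^m\varphi_\infty/\sqrt2\big)\ge\pi:=\frac{n^{-C_0m}e^{-mnI(\theta)}}N.\tag{6}$$

**Corollary 2.** Whether an iteration is bad is determined before its training point and mask are drawn. At a bad iteration, $\varphi_\infty>\sqrt2\,\theta^{-m}\varphi$. By (6), the update then exceeds $\varphi$ with conditional probability at least $\pi$. The probability of remaining steady through $r$ bad iterations is therefore at most $e^{-\pi r}$. ∎

**Corollary 3.** Theorem 2 gives $K(A)=O_{L,\alpha}(1)$. Take $\theta^2=\ln T/(2mn)$ in (6). Then $T\pi\ge\sqrt T/(Nn^{C_0m})\to\infty$ for large enough $C$, which proves the upper bound.

For the lower bound, use chains with $b=0$ and odd width between $n/3$ and $n/2$ as the core networks in Lemma 2. They satisfy (3), $\beta=1$, and $F(e_0)-F(0)=1$. The law of the observed patterns depends only on $A$, so the proof of Theorem 4(b) applies.

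Take $\theta^2=\min\{1,12\ln T/(mn)\}$. If $\theta<1$, some chain produces an update of size at least $\theta^m$ with probability at most $(2n+4)^{2m}/T=o(1)$. If $\theta=1$, no update exceeds $\theta^m$, by (3). Taking the perturbation in Lemma 2 sufficiently small gives $K_T(A)\ge\theta^{-m}/2$. ∎
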